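# Table-wise *k*-anonymity of Microdata Released via Post Randomisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** $Pk$-anonymity extends $k$-anonymity to randomized microdata: no adversary, whatever its prior, may link a person to a record with confidence above $1/k$. Ikarashi, Kikuchi, Chida and Takahashi found the level $k_0$ that the post randomisation method (PRAM) guarantees on its least favourable output. We determine the level of *every* output, up to errors of optimal order. First, for any positive transition matrix and any released table, the level lies between $(1-2/k_0)K$ and $K$, where $K$ is given by explicit convex programs. Second, for retention-replacement perturbation on $L$ attributes, the level is within $2^{L+1}-2$ of $K$, regardless of the record count, the domain sizes and the amount of noise. It follows that, for fixed $L$ and every private table of $n$ records, $\varepsilon$-differentially private retention-replacement attains a level of order at least $ne^{-\varepsilon}$ with high probability, once this quantity exceeds a logarithmic threshold. We find the exact leading constant. The earlier guarantee is $1+(n-1)e^{-2\varepsilon}$. A test on the output turns this into a mechanism that never violates $Pk$-anonymity.

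## 1 Introduction

A table is $k$-anonymous [1] when each of its records shares its value with at least $k-1$ others. This condition does not describe the protection given by a randomized method such as PRAM [2], which redraws each record according to a transition probability matrix $A$. Ikarashi, Kikuchi, Chida and Takahashi [3] therefore introduced $Pk$-anonymity, which bounds the posterior probability of every link by $1/k$. Their main theorem says that PRAM on $n$ records makes all of its possible outputs $Pk$-anonymous exactly when

$$k\le k_0:=1+(n-1)\theta,\qquad \theta:=\min_{u,v,y,z}\frac{A_{u,z}A_{v,y}}{A_{u,y}A_{v,z}}. \tag{1}$$

### 1.1 Motivations

The bound (1) is attained by a released table in which $n-1$ records have the same value. PRAM almost never produces such a table, yet (1) sets the noise for every release according to it.

$Pk$-anonymity is defined in [3] for a mechanism together with one released table, so a publisher may ask how anonymous the table at hand is. The answer is a minimum, over exponentially many private tables, of a ratio of permanents. The results of [3] give two lower bounds on it, namely $k_0$ and the smallest multiplicity of a released value. Both can be far below the truth, and we know of no earlier result that evaluates it.

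### 1.2 Contributions

**The level of every released table.** We define a quantity $K(\tau')$ by convex minimization and prove that the exact level $k^*(\tau')$ of a released table $\tau'$ satisfies

$$\max\{k_0,\ (1-2/k_0)K(\tau')\}\le k^*(\tau')\le K(\tau')$$

(Theorem 2). Minimizing over $\tau'$ recovers (1). Wherever (1) certifies $k=100$, the new theorem gives the true level of each output to within $2\%$.

**Retention-replacement with little noise.** For $L$ attributes we prove $k^*\ge K-(2^{L+1}-2)$, even when $k_0$ is close to $1$ (Theorem 3). The orders $1/k_0$ and $2^L$ of the two errors cannot be improved (Proposition 1).

**From $e^{-2\varepsilon}$ to $e^{-\varepsilon}$.** We find the level that retention-replacement attains with high probability on all private tables. It is asymptotically $n\kappa$ for an explicit $\kappa\in[(3/4)^Le^{-\varepsilon},e^{-\varepsilon}]$ (Theorem 4). With the census dimensions used in [3], noise for which (1) gives $k<2.5$ yields $k\ge790$ with probability at least $0.99$.

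### 1.3 Related Work

**On Identification Risk under PRAM.** Kakizawa et al. [4] reduce the noise needed for $Pk$-anonymity by modifying the mechanism. Nayak, Zhang and You [5] and Zhai and Nayak [6] design post-randomizations that limit the success of an intruder who matches key variables. We keep the mechanism and the arbitrary priors of [3].

**On Re-identification in the Shuffle Model.** The closest recent work is that of Su, Cheng and Wang [7]. They show that, after $\varepsilon$-differentially private local randomization and shuffling, an adversary finds a target's message with probability at most $e^\varepsilon/n$. That probability is averaged over outputs. $Pk$-anonymity concerns every link in a fixed output under every prior, including mistaken priors, so it does not follow from their bound. Theorem 4 gives the same order under this stricter notion, for retention-replacement with fixed $L$. The posterior for identically distributed decoys, which gives our easy inequality $k^*\le K$, is computed in [7].

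**On Approximating Permutation Models by Independent Ones.** Han and Niles-Weed [8] and Liang and Han [9] compare shuffled samples with i.i.d. samples through divergences and decision risks. These are again averages over outputs, whereas Theorems 2 and 3 hold at each output.

**On the Techniques.** Splitting off a common component is the idea behind the blanket and clone decompositions [10, 11]. Here it is applied to the columns of a permanent after the output is fixed, and is combined with the comparison of sampling with and without replacement used for finite exchangeable sequences [12]. Lemma 6 uses the monomer–dimer model [13], the classical Gamma integral of rook theory, and a known alternating-path coupling (see [14]). The facts we need about them are proved below.

### 1.4 Organization of Paper

Section 2 fixes the model. Section 3 treats general PRAM, and Section 4 treats retention-replacement and gives the release algorithm. Section 5 evaluates the bounds numerically, and Section 6 concludes. Appendix A shows that the error terms have the right order.

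## 2 Preliminaries

### 2.1 Basic Settings and Notation

There are $n\ge2$ records, and $\mathcal V,\mathcal V'$ are finite value sets. A private table is a map $\tau:\{1,\dots,n\}\to\mathcal V$. A released table is a map $\tau':\{1,\dots,n\}\to\mathcal V'$, and we write $z_l=\tau'(l)$. The corresponding random variables are $T$ and $T'$. An adversary is an arbitrary prior distribution of $T$.

The permanent of $M$ is $\operatorname{per}M$, and the empty matrix has permanent $1$. Deleting row $i$ and column $l$ gives $M^{il}$. The $s$-th column is $M_s$, and $(hM)_s=\sum_ih_iM_{is}$. We put $x^U=\prod_{i\in U}x_i$ and write $[\,\cdot\,]$ for the indicator of a statement.

### 2.2 PRAM

PRAM independently replaces each value $v$ by $z$ with probability $A_{v,z}$. It then moves record $r$ to position $\Pi(r)$, where $\Pi$ is an independent uniform permutation. Throughout, all entries of $A$ are positive.

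**Retention-replacement Perturbation.** Here $\mathcal V=\mathcal V'$ is a product of $L$ attributes. Attribute $a$ has $d_a\ge2$ values. Independently of the other attributes, it is kept with probability $\rho_a\in(0,1)$ and is otherwise redrawn uniformly [15]. Thus

$$A_{v,z}=\prod_a\frac{\lambda_a^{[v_a=z_a]}}{\lambda_a+d_a-1},\qquad \lambda_a=\frac{1+(d_a-1)\rho_a}{1-\rho_a}.$$

This mechanism satisfies $\varepsilon$-differential privacy (DP) with $\varepsilon=\sum_a\ln\lambda_a$, and it has $\theta=e^{-2\varepsilon}$ [3].

### 2.3 *Pk*-anonymity

**Definition 1** ([3]). A released table $\tau'$ is *$Pk$-anonymous* under a mechanism if $\Pr[\Pi(r)=j\mid T'=\tau']\le1/k$ for all priors and all $r,j$. The mechanism is a *$Pk$-anonymization* if this holds for every possible output.

We call the largest such $k$ the *level* $k^*(\tau')$.

**Theorem 1** ([3, Theorem 3]). *For PRAM, $\min_{\tau'}k^*(\tau')=k_0$.*

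## 3 *Pk*-anonymity of a Released Table

### 3.1 Definition of *K*

Fix a position $j$ and put $y=z_j$. For $v\in\mathcal V$ and a distribution $w$ on $\mathcal V$, let

$$b_v(z)=\frac{A_{v,z}}{A_{v,y}},\qquad b_w(z)=\sum_vw_vb_v(z).$$

The dependence on $y$ is suppressed.

**Definition 2.**

$$K_j(\tau')=1+\min_{u\in\mathcal V}\ \min_w\ \sum_{l\ne j}\frac{b_u(z_l)}{b_w(z_l)},\qquad K(\tau')=\min_jK_j(\tau').$$

The sum is convex in $w$, and $K$ depends only on $A$ and the histogram of $\tau'$. Each term is at least $\theta$, and equals $1$ if $z_l=y$. Hence $K_j$ is at least $k_0$ and at least the multiplicity of $z_j$. Concentrating $w$ at $u$ shows that $K\le n$.

### 3.2 Evaluating the Level

**Theorem 2** (table-wise $Pk$-anonymity on PRAM). *For every positive transition matrix and every released table $\tau'$,*

$$\max\Big\{k_0,\ \Big(1-\frac2{k_0}\Big)K(\tau')\Big\}\le k^*(\tau')\le K(\tau').$$

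If $u,v,y,z$ attain $\theta$, the table with one $y$ and $n-1$ copies of $z$ has $K=k_0$. So Theorem 2 contains Theorem 1. Since $K\le n$ and $k_0\ge n\theta$, it also gives $K-k^*\le2/\theta$ for every $n$.

*(Proof of Theorem 2)* We use four lemmas. The first identifies the adversaries behind $K$ and expresses $k^*$ through permanents.

Fix a private table $\tau$, a person $r$ and a position $j$. Put $u=\tau(r)$ and $y=z_j$. Let $I$ be the set of the other persons and $J$ the set of the other positions. For $i\in I$ and $l,s\in J$, define

$$\alpha_l=b_u(z_l),\qquad M_{il}=b_{\tau(i)}(z_l),\qquad Q_{il}=\frac{\operatorname{per}M^{il}}{\operatorname{per}M},$$

$$R_{ls}=\sum_iQ_{il}M_{is},\qquad S=\sum_{i,l}\alpha_lQ_{il}.$$

Expansion along column $s$ gives

$$R_{ss}=\sum_iQ_{is}M_{is}=1. \tag{2}$$

**Lemma 1.** *We have $k^*(\tau')=\min_{\tau,r,j}(1+S)$ and $k_0\le k^*(\tau')\le K(\tau')$.*

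*(Proof of Lemma 1)* Any posterior is an average of the posteriors given $T=\tau$. So, as in [3], it suffices to consider point priors. Given $\tau$ and $\tau'$, the probability of $\Pi=\pi$ is proportional to $\prod_{i=1}^nb_{\tau(i)}(z_{\pi(i)})$.

Since $b_v(y)=1$, the permutations with $\pi(r)=j$ have total weight $\operatorname{per}M$. Those with $\pi(r)=l$ and $\pi(i)=j$ have total weight $\alpha_l\operatorname{per}M^{il}$. The posterior of $\Pi(r)=j$ is therefore $1/(1+S)$. From $\alpha_l\ge\theta M_{il}$ and (2), we get $S\ge(n-1)\theta$.

For the upper bound, take any $u$ and $w$. Let $T(r)=u$, and let the other values be i.i.d. with probabilities proportional to $w_v/A_{v,y}$. Their randomized values are i.i.d. with law proportional to $b_w$. The posterior of $\Pi(r)=l$ is then proportional to $b_u(z_l)/b_w(z_l)$, which equals $1$ at $l=j$. Hence $k^*\le K_j$. □(Lemma 1)

**Lemma 2.** *Let $C\subseteq J$ and $\varrho>0$. Suppose that positive numbers $G_{ls}$ and $g_s$ satisfy $G_{ls}G_{sl}\ge\varrho^2$ and $g_s\ge\sum_{l\in C}\alpha_lG_{ls}$ for all indices in $C$. Then $\sum_{s\in C}\alpha_s/g_s\le1/\varrho$.*

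*(Proof of Lemma 2)* Pair $(l,s)$ with $(s,l)$ and apply the AM–GM inequality:

$$\sum_s\frac{\alpha_s}{g_s}\ge\sum_{l,s}\frac{\alpha_l\alpha_sG_{ls}}{g_s^2}\ge\varrho\sum_{l,s}\frac{\alpha_l\alpha_s}{g_lg_s}=\varrho\Big(\sum_s\frac{\alpha_s}{g_s}\Big)^2 .$$

□(Lemma 2)

We want to apply this with $G=R$, so we need a lower bound on $R_{ls}R_{sl}$. For $l\ne s$ and $f,g\in\mathbb R^I$, replace columns $l,s$ of $M$ by $f,g$. Let $B_{ls}(f,g)$ be the resulting permanent divided by $\operatorname{per}M$. This form is symmetric and bilinear, and

$$B_{ls}(M_l,M_s)=1,\qquad B_{ls}(M_s,M_s)=R_{ls},\qquad B_{ls}(M_l,M_l)=R_{sl}. \tag{3}$$

The next lemma finds a diagonal correction that makes the form positive semidefinite.

**Lemma 3.** *Let $x_i>0$ and $\gamma_c\ge0$ be such that $M'_{ic}=M_{ic}-x_i\gamma_c\ge0$ for all $i\in I$ and $c\in J$. For $U\subseteq I$ and $U'\subseteq J$ of equal size, put*

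$$\omega(U,U')=x^U\,\frac{\operatorname{per}M'[I\setminus U,\ J\setminus U']}{\operatorname{per}M}\ge0.$$

*Then, with $U$ ranging over sets of the appropriate size,*

$$Q_{is}=\frac1{x_i}\sum_{C\subseteq J\setminus\{s\}}\gamma^C|C|!\sum_{U\ni i}\omega(U,C\cup\{s\}), \tag{4}$$

$$B_{ls}(f,g)=\sum_{C\subseteq J\setminus\{l,s\}}\gamma^C|C|!\sum_U\omega(U,C\cup\{l,s\})\sum_{\substack{i,i'\in U\\ i\ne i'}}\frac{f_ig_{i'}}{x_ix_{i'}}. \tag{5}$$

*Moreover, $\tilde B_{ls}(f,g)=B_{ls}(f,g)+\sum_iD^{ls}_if_ig_i$ is positive semidefinite, where*

$$D^{ls}_i=\frac1{x_i^2}\sum_{C\subseteq J\setminus\{l,s\}}\gamma^C|C|!\sum_{U\ni i}\omega(U,C\cup\{l,s\}). \tag{6}$$

*(Proof of Lemma 3)* For (5), write each column $c\ne l,s$ as $\gamma_cx+M'_c$ and expand by multilinearity. Let $C$ be the set of columns that take the first summand, and let $U$ be the set of rows matched to $C\cup\{l,s\}$. Once rows $i,i'$ are assigned to $l,s$, the rest of $U$ can be matched to $C$ in $|C|!$ ways. Each way has weight $\gamma^Cx^U/(x_ix_{i'})$. This gives (5), and the same expansion of $M^{is}$ gives (4).

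Adding $\sum_iD_i^{ls}f_ig_i$ restores the terms $i=i'$ in (5). The innermost sum then becomes $(\sum_{i\in U}f_i/x_i)(\sum_{i\in U}g_i/x_i)$, which is positive semidefinite. □(Lemma 3)

The Alexandrov–Fenchel inequality for permanents says that $R_{ls}R_{sl}\le1$. We now show that it is nearly an equality.

**Lemma 4.** *For all $l,s\in J$, $\ \sqrt{R_{ls}R_{sl}}\ge\varrho_0:=1-\dfrac2{k_0-\theta}$.*

*(Proof of Lemma 4)* By (2) we may assume $l\ne s$, so that $n\ge3$. Put

$$\varrho=\sqrt{R_{ls}R_{sl}},\qquad f=M_l/\sqrt{R_{sl}},\qquad g=M_s/\sqrt{R_{ls}}.$$

Apply Lemma 3 with $x=f+g$ and $\gamma_c=\min_iM_{ic}/x_i$. By (3),

$$B_{ls}(x,x)=2+2/\varrho,\qquad B_{ls}(f-g,f-g)=2-2/\varrho .$$

Since $\tilde B_{ls}(f-g,f-g)\ge0$ and $|f_i-g_i|\le x_i$, it follows that

$$\frac{1-\varrho}{1+\varrho}\le\frac{\sum_iD_i^{ls}x_i^2}{B_{ls}(x,x)}. \tag{7}$$

By (5) and (6), the weight of a pair $(C,U)$ is counted $|C|+2$ times in the numerator and $(|C|+2)(|C|+1)$ times in the denominator. The right side of (7) is thus $\mathbb E[1/(|C|+1)]$, where $C$ is drawn in proportion to its contribution to $B_{ls}(x,x)$.

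This $C$ can be generated in two steps. First replace columns $l$ and $s$ by $x$, and draw a perfect matching in proportion to its weight. Then put each other column $c$ into $C$ independently with probability $x_i\gamma_c/M_{ic}$, where $i$ is its partner.

By the definition of $\theta$, we have $M_{il}/M_{ic}\ge\theta M_{i'l}/M_{i'c}$ for all $i,i'$, and likewise with $s$ in place of $l$. Hence $x_i/M_{ic}\ge\theta x_{i'}/M_{i'c}$, so each of the $n-3$ probabilities is at least $\theta$. Therefore

$$\mathbb E\frac1{|C|+1}=\int_0^1\mathbb E\,t^{|C|}\,dt\le\int_0^1(1-\theta+\theta t)^{n-3}\,dt\le\frac1{(n-2)\theta}.$$

Now (7) gives $\varrho\ge1-2/(1+(n-2)\theta)=\varrho_0$. □(Lemma 4)

We claim that $S\ge\varrho_0(K-1)$. This is trivial if $\varrho_0\le0$. Otherwise put $h_i=\sum_l\alpha_lQ_{il}$, so that $\sum_ih_i=S$ and $(hM)_s=\sum_l\alpha_lR_{ls}$. Let $w$ be the image of the probability vector $h/S$ under $\tau$. Then $b_w(z_s)=(hM)_s/S$, and Lemmas 2 and 4 give

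$$K-1\le\sum_s\frac{\alpha_s}{b_w(z_s)}=S\sum_s\frac{\alpha_s}{(hM)_s}\le\frac S{\varrho_0}.$$

Consequently

$$1+S\ge K-\frac{2(K-1)}{k_0-\theta}\ge K-\frac{2K}{k_0},$$

where the last step uses $\theta K\le\theta n\le k_0$. Lemma 1 completes the proof. □

## 4 Applying the Table-wise Level (and DP) to Retention-replacement

The relative bound of Theorem 2 is useful when $k_0$ is already large. To reduce the noise, we need a bound that survives when $k_0$ is near $1$.

For retention-replacement and a fixed $y$, put $F(z)=\{a:z_a\ne y_a\}$. Then

$$b_v(z)=\prod_{a\in F(z)}\lambda_a^{[v_a=z_a]-[v_a=y_a]},\qquad \alpha(z):=b_y(z)=\prod_{a\in F(z)}\lambda_a^{-1}, \tag{8}$$

and so

$$\alpha(z)\le b_v(z)\le1/\alpha(z). \tag{9}$$

In particular, $u=y$ is optimal in Definition 2. Computing $K$ takes one convex program for each distinct released value.

### 4.1 An Additive Bound

**Theorem 3.** *For retention-replacement on $L$ attributes and every released table $\tau'$,*

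$$K(\tau')-(2^{L+1}-2)\le k^*(\tau')\le K(\tau').$$

*If $L=1$, then $k^*(\tau')\ge K(\tau')-1$.*

*(Proof of Theorem 3)* We keep the notation of Section 3.2. By (9), changing $\tau(r)$ to $y$ does not increase $S$. We may therefore assume that $\alpha_l=\alpha(z_l)\le M_{il}$ for all $i,l$.

For a set $F$ of attributes, put

$$J_F=\{l\in J:F(z_l)=F\},\qquad h^F_i=\sum_{l\in J_F}\alpha_lQ_{il},\qquad S_F=\sum_ih^F_i .$$

Then $S=\sum_FS_F$. Lemma 5 treats each group $J_F$ separately, and Lemma 6 supplies one distribution that serves all groups.

**Lemma 5.** *For every $F$, $\ \displaystyle\sum_{s\in J_F}\frac{\alpha_s}{(h^FM)_s+1}\le1$.*

**Lemma 6.** *There is a probability vector $w$ on $I$ such that $h_i^F\le(S_F+1)w_i$ for all $i$ and $F$.*

*(Proof of Lemma 5)* On $J_F$, the numbers $\alpha_l$ have a common value $\alpha_F$. Let

$$x_i=\prod_{a\in F}\lambda_a^{-[\tau(i)_a=y_a]},\qquad \gamma_c=[c\in J_F].$$

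By (8), $x_i\le M_{ic}\le x_i/\alpha_F$ for $c\in J_F$, so Lemma 3 applies. Put $G_{ss}=1$, and for distinct $l,s\in J_F$ put

$$G_{ls}=\tilde B_{ls}(M_s,M_s)=R_{ls}+\sum_iD_i^{ls}M_{is}^2 .$$

Since $\tilde B_{ls}=\tilde B_{sl}$, the Cauchy–Schwarz inequality and (3) give $G_{ls}G_{sl}\ge\tilde B_{ls}(M_l,M_s)^2\ge1$.

Sum (6) over $l\in J_F\setminus\{s\}$. Each nonempty $C'\subseteq J_F\setminus\{s\}$ arises as $C\cup\{l\}$ in $|C'|$ ways, each with coefficient $(|C'|-1)!$. Comparison with (4) shows that

$$\sum_{l\in J_F\setminus\{s\}}D_i^{ls}\le Q_{is}/x_i .$$

Hence, by (2),

$$\sum_{l\in J_F}\alpha_lG_{ls}\le(h^FM)_s+\sum_iQ_{is}M_{is}\,\frac{\alpha_FM_{is}}{x_i}\le(h^FM)_s+1 .$$

Apply Lemma 2 with $\varrho=1$. □(Lemma 5)

*(Proof of Lemma 6)* We first recall a coupling. In a finite graph $G$ with nonnegative edge weights, draw a matching, not necessarily perfect, in proportion to the product of its weights. Conditioning a vertex $c$ to be unmatched gives the same model on $G-c$. Matchings $\mathfrak m$ of $G$ and $\mathfrak m'$ of $G-c$ drawn in this way can be coupled so that their symmetric difference is empty or is a path with endpoint $c$.

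This follows by induction on the number of vertices. Reveal the partner of $c$ in $\mathfrak m$. If there is none, take $\mathfrak m'=\mathfrak m$. If it is $c'$, the rest of $\mathfrak m$ follows the model on $G-c-c'$. Couple it with $\mathfrak m'$ by the hypothesis for the graph $G-c$ and the vertex $c'$. The edge $cc'$ extends the resulting path.

Now put $\hat M_{il}=M_{il}/\alpha_l=1+W_{il}$, where $W_{il}\ge0$. For a matching $\mathfrak m$ between $I$ and $J$, let $\varphi=n-1-|\mathfrak m|$, and let $X_c$ indicate that vertex $c$ is unmatched. Thus $\sum_{i\in I}X_i=\varphi$. Expanding the permanents gives

$$\operatorname{per}\hat M=\sum_{\mathfrak m}W^{\mathfrak m}\varphi!,\qquad \operatorname{per}\hat M^{il}=\sum_{\mathfrak m:\,X_i=X_l=1}W^{\mathfrak m}(\varphi-1)! .$$

Draw a pair $(\mathfrak m,t)$, with $t>0$, from the density $W^{\mathfrak m}t^\varphi e^{-t}/\operatorname{per}\hat M$. When $\varphi\ge1$, we have $\mathbb E[1/t\mid\mathfrak m]=1/\varphi$. It follows that

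$$\alpha_lQ_{il}=\frac{\operatorname{per}\hat M^{il}}{\operatorname{per}\hat M}=\mathbb E\frac{X_iX_l}t,\qquad S_F=\sum_{l\in J_F}\mathbb EX_l .$$

Put $w_i=\mathbb E[X_i/t]$. Then $\sum_iw_i=\Pr[\varphi\ge1]\le1$.

Given $t$, the matching follows the model above with edge weights $W_{il}/t$. Write $\mathbb E_t$ for the conditional expectation and put $p_c(t)=\mathbb E_tX_c$. In the coupling, the path alternates and begins with an edge of $\mathfrak m$, so $|\mathfrak m|-|\mathfrak m'|\in\{0,1\}$. Therefore

$$\frac{t\,p_c'(t)}{p_c(t)}=\mathbb E_t[\varphi\mid X_c=1]-\mathbb E_t\varphi\in[0,1].$$

Thus $p_c(t)$ is nondecreasing and $p_c(t)/t$ is nonincreasing.

Take $c=i\in I$ in the coupling. Apart from $i$, only the other endpoint of the path can be matched in one matching and unmatched in the other. Hence

$$\mathbb E_t\Big[\sum_{l\in J_F}X_l\ \Big|\ X_i=1\Big]\le1+\sum_{l\in J_F}p_l(t).$$

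A nonincreasing and a nondecreasing function of $t$ have nonpositive covariance, so

$$h_i^F\le\mathbb E\Big[\frac{p_i(t)}t\Big(1+\sum_{l\in J_F}p_l(t)\Big)\Big]\le w_i(1+S_F).$$

Finally, increase the entries of $w$ until they sum to $1$. □(Lemma 6)

Obtain $\tilde\tau(i)$ from $\tau(i)$ by changing each coordinate $a$ that equals $y_a$ to some other value. By (8), $b_{\tilde\tau(i)}(z_s)\ge\max\{M_{is},1\}$. Let $\tilde w$ be the image under $\tilde\tau$ of the vector $w$ of Lemma 6. Then

$$(h^FM)_s+1\le(S_F+2)\,b_{\tilde w}(z_s),$$

and Lemma 5 gives

$$\sum_{s\in J_F}\frac{\alpha_s}{b_{\tilde w}(z_s)}\le S_F+2 .$$

For $F=\emptyset$, the left side is $|J_\emptyset|$, which equals $S_\emptyset$ by (2). Summing over $F$ gives $K-1\le S+2(2^L-1)$, and Lemma 1 proves the first statement.

If $L=1$, there is only one nonempty set $F$. When $J_F$ is empty, nothing is lost. Otherwise use $w=h^F/S_F$, which replaces $S_F+2$ by $S_F+1$. □

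Only the constants in the errors of Theorems 2 and 3 can be improved. The proof is in Appendix A.

**Proposition 1.**

*(a) There is a constant $c>0$ and there are instances with arbitrarily large $k_0$ in which $k^*\le(1-c/k_0)K$.*

*(b) For all $L\ge2$ and $\delta>0$, there is a retention-replacement instance on $L$ attributes with $k^*\le1+\delta$ and $K\ge1+2^{L-4}$.*

### 4.2 The Level of a Typical Release

The retention probabilities must be chosen before the output is seen. The next theorem predicts the level from $n$, $d_a$ and $\rho_a$ alone. For $0<\eta<1$, put

$$\kappa_a=\frac1{\lambda_a+d_a-1}\left(1+\frac{(\sqrt{\lambda_a}+d_a-2)^2}{\lambda_a(\lambda_a+d_a-2)}\right),\qquad\kappa=\prod_a\kappa_a,$$

$$\mu=(n-1)\kappa,\qquad\zeta=\sqrt{5\mu\ln(n|\mathcal V|/\eta)} .$$

**Theorem 4.** *Retention-replacement has the following properties.*

*(i) $(3/4)^Le^{-\varepsilon}\le\kappa\le e^{-\varepsilon}$.*

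*(ii) For every private table, with probability at least $1-\eta$ we have $K(T')\ge1+\mu-\zeta$, and hence*

$$k^*(T')\ge\mu-\zeta-2^{L+1}+3 .$$

*(iii) If all private records are equal and $\zeta\le\mu$, then $k^*(T')\le1+\mu+\zeta$ with probability at least $1-\eta-\exp(-\mu/2^L)$.*

Suppose that $\mu/(2^L+\ln(n|\mathcal V|))\to\infty$. The theorem then says that the best level holding with high probability for all private tables is $(1+o(1))n\kappa$.

*(Proof of Theorem 4)* Consider first one attribute, and drop the index $a$ from $\lambda_a$ and $d_a$. Fix $y$ and put $H=\lambda+d-2$. For a private value $v$, define

$$\sigma_v=\sum_{z\ne y}\lambda^{[z=v]/2},\qquad\beta_v(y)=1,\qquad\beta_v(z)=\frac{H\lambda^{[z=v]/2}}{\sigma_v}\quad(z\ne y).$$

Since $\sigma_v\le H$, we have $\beta_v\ge1$. Let $Z$ be the randomized value of $v$. Every $v'$ satisfies $\sum_{z\ne y}b_{v'}(z)\le H$, so direct substitution gives

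$$\mathbb E\frac{\alpha(Z)b_{v'}(Z)}{\beta_v(Z)^2}\le\frac1{H+1}\Big(\lambda^{[v=y]}+\frac{\sigma_v^2}{\lambda H}\Big)=\mathbb E\frac{\alpha(Z)}{\beta_v(Z)}. \tag{10}$$

For $v\ne y$ we have $\sigma_v=\sigma:=\sqrt\lambda+d-2$, and the middle expression is $\kappa_a$. For $v=y$ it is at least $\kappa_a$, because

$$\sigma^2-\sigma_y^2=\lambda-1+2(d-2)(\sqrt\lambda-1)\le(\lambda-1)(d-1)\le(\lambda-1)\lambda H .$$

(i) We have $\lambda\kappa_a=(\lambda H+\sigma^2)/(H(H+1))$. The Cauchy–Schwarz inequality gives $\sigma^2\le H(d-1)$, so $\lambda\kappa_a\le1$. With $m=d-2$,

$$\lambda H+\sigma^2=(\lambda^2+\lambda m+m^2)+(\lambda+2m\sqrt\lambda)\ge\tfrac34H^2+H,$$

so $\lambda\kappa_a\ge3/4$. Multiply over the attributes.

(ii) Since $K\ge1$, we may assume $\zeta\le\mu$. Let $Z_i$ be the randomized value of record $i$ before shuffling. Fix $r$ and $v'\in\mathcal V$, and condition on $Z_r=y$. For $i\ne r$, put

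$$\beta_i(z)=\prod_a\beta_{\tau(i)_a}(z_a),\qquad p_i=\frac{\alpha(Z_i)}{\beta_i(Z_i)},\qquad q_i=\frac{\alpha(Z_i)b_{v'}(Z_i)}{\beta_i(Z_i)^2},\qquad Y_i=2p_i-q_i .$$

The $Y_i$ are independent. Multiplying (10) over the attributes gives $\mathbb Eq_i\le\mathbb Ep_i$ and $\mathbb Ep_i\ge\kappa$.

By (9) and $\beta_i\ge1$, we have $p_i^2\le q_i\le1$. Hence $Y_i\ge-1$ and

$$Y_i^2=4p_i(p_i-q_i)+q_i^2\le4p_i^2(1-p_i)+q_i\le p_i+q_i .$$

Thus $\mathbb EY_i\ge\mathbb Ep_i$ and $\mathbb EY_i^2\le2\,\mathbb Ep_i$. The inequality $e^x\le1+x+\frac58x^2$ holds for $x\le2/5$. So, for $0\le\xi\le2/5$,

$$\mathbb Ee^{-\xi Y_i}\le1-(\xi-\tfrac54\xi^2)\,\mathbb Ep_i\le\exp\big(-\kappa(\xi-\tfrac54\xi^2)\big).$$

Markov's inequality with $\xi=2\zeta/(5\mu)$ yields

$$\Pr\Big[\sum_{i\ne r}Y_i<\mu-\zeta\Big]\le e^{-\zeta^2/(5\mu)}=\frac\eta{n|\mathcal V|}.$$

With probability at least $1-\eta$, none of these events occurs for any pair $(r,v')$.

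For positive $b$ and $\beta$ we have $1/b\ge2/\beta-b/\beta^2$. Therefore $\sum_{i\ne r}\alpha(Z_i)/b_w(Z_i)$ is at least the average of $\sum_{i\ne r}Y_i$ over $v'$ drawn from $w$. This proves $K\ge1+\mu-\zeta$, and Theorem 3 gives the bound on $k^*$.

(iii) Let every private value be $v$. Call $y$ *far* if it differs from $v$ in every attribute. Each $Z_r$ is far with probability

$$\prod_a\frac{d_a-1}{\lambda_a+d_a-1}\ge\prod_a\frac1{2\lambda_a}\ge2^{-L}\kappa .$$

So some $Z_r$ is far, except with probability at most $\exp(-\mu/2^L)$.

Suppose that $Z_r=y$ is far. In each attribute, the numbers $(\beta_{v_a}(z)-1)/(\lambda_a-1)$ for $z\ne y_a$ form a distribution. The product $w$ of these distributions satisfies $b_w=\beta_i$ for all $i\ne r$. Hence $k^*\le K\le1+\sum_{i\ne r}p_i$.

Given $Z_r=y$, the $p_i$ are independent, lie in $[0,1]$ and have mean $\kappa$. By the Chernoff bound, their sum exceeds $\mu+\zeta$ with probability at most $e^{-\zeta^2/(3\mu)}\le\eta/n$. A union bound over $r$ finishes the proof. □

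### 4.3 Release with Both *Pk*-anonymity and DP

Definition 1 allows a $Pk$-anonymization no exceptional outputs. Because Theorem 3 holds for every table, the exceptions in Theorem 4 can be detected and withheld.

> **Algorithm 1** (checked release)
>
> *Input:* a private table, retention probabilities $\rho_a$, and $k\le n$.
>
> 1. Apply retention-replacement and shuffle, obtaining $\tau'$.
> 2. If $K(\tau')\ge k+2^{L+1}-2$, release $\tau'$.
> 3. Otherwise release $n$ copies of a blank symbol.

**Corollary 1.** *Algorithm 1 is a $Pk$-anonymization and satisfies $\varepsilon$-DP. If $k\le\mu-\zeta-2^{L+1}+3$, then for every private table it outputs blanks with probability at most $\eta$.*

*(Proof of Corollary 1)* For an accepted $\tau'$, the test does not change $\Pr[T=\tau,\Pi=\pi,T'=\tau']$, so Theorem 3 applies. Rejection depends only on the multiset of randomized values and is independent of $\Pi$. Given the blank table, every link therefore has probability $1/n$. DP is preserved by post-processing, and the last claim is Theorem 4(ii). □

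The test reads only randomized records, so the party that shuffles them can run it.

For a simple comparison with (1), let $k\ge\max\{2^{L+1},5\ln(n|\mathcal V|/\eta)\}$. Then $\mu\ge4k$ implies $\zeta\le\mu/2$, and the condition of Corollary 1 holds. It thus suffices that

$$e^\varepsilon\le\Big(\frac34\Big)^L\frac{n-1}{4k},\qquad\text{whereas (1) requires}\qquad e^\varepsilon\le\sqrt{\frac{n-1}{k-1}} .$$

For fixed $L$, the admissible $\varepsilon$ asymptotically doubles as $n/k\to\infty$.

## 5 Numerical Results

The table evaluates the formulas for two sets of dimensions taken from [3], with a common retention probability $\rho$ and $\eta=0.01$. The last column is rounded down and is valid for every private table of the stated dimensions.

| $n$ | domain sizes | $\rho$ | $k_0$ from (1) | $\mu$ | $k$ from Theorem 4(ii) |
|---|---|---|---|---|---|
| 100,000 | 2, 5, 10 | 0.303 | 100.4 | 2804 | 2200 |
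| 100,000 | 2, 5, 10 | 0.53 | 2.42 | 309 | 110 |
| 2,458,285 | 2, 18, 12, 3, 3, 18, 20 | 1/6 | 2.48 | 1561 | 790 |

The first row uses the parameter chosen in [3] for $P100$-anonymity. The second shows that Algorithm 1 meets the same requirement with retention probability $0.53$.

## 6 Conclusions

On each output of PRAM, an adversary with an arbitrary prior does little better than one who regards the other records as i.i.d., provided that $k_0$ is large. For retention-replacement it is enough that $K$ is large compared with $2^L$. From this comparison we obtained:

- the level of every released table, within a factor $1-2/k_0$;
- an additive error of at most $2^{L+1}-2$ for retention-replacement;
- examples showing that both errors have optimal order;
- the asymptotically exact high-probability level $n\kappa$, and a $Pk$-anonymization that attains it.

The tables of Proposition 1(b) are highly structured. Whether the term $2^{L+1}$ is needed for typical tables in Theorem 4 remains open.

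## A Proof of Proposition 1

In both parts, $j$ is the only position with value $y$. We bound $k^*$ by $1+S$ for $\tau=\tau'$ and $r=j$.

**(a)** Take one attribute with $d=3$ and $\lambda=3$. Let each of the two values other than $y$ occur $m\ge2$ times. Then $k_0=1+2m/9$.

The values of $b_w$ at these two points sum to at most $4$, and both can equal $2$. Hence $K_j=1+m/3$. Every other position $l$ has $K_l\ge m$, so $K=1+m/3$.

The matrix $M$ has two $m\times m$ diagonal blocks with entries $3$, and all its other entries are $1$. Draw a perfect matching in proportion to its weight, and let $Y$ count the rows of the first block matched into the second. Then $\Pr[Y=t]\propto\binom mt^29^{-t}$. The pair $(i,l)$ is matched with probability $M_{il}Q_{il}$, so

$$S=\tfrac13\,\mathbb E\big[\tfrac23(m-Y)+2Y\big]=\frac{2m+4\,\mathbb EY}9 .$$

Summing the identity $9(t+1)^2\Pr[Y=t+1]=(m-t)^2\Pr[Y=t]$ gives $9\,\mathbb EY^2=\mathbb E(m-Y)^2$. Equivalently,

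$$(m-4\,\mathbb EY)(m+2\,\mathbb EY)=8\operatorname{Var}Y .$$

Therefore

$$K-k^*\ge\frac{m-4\,\mathbb EY}9\ge\frac{8\operatorname{Var}Y}{27m}.$$

The range $|t-m/4|\le\sqrt m$ contains the mode of $Y$, and consecutive probabilities in it have ratio $1+O(m^{-1/2})$. All probabilities in this range are thus within a constant factor of one another, so the largest is $O(m^{-1/2})$. Chebyshev's inequality now gives $\operatorname{Var}Y=\Omega(m)$. Hence $K-k^*=\Omega(1)$, while $K/k_0\le3/2$. This proves (a).

**(b)** Let $m=2^{L-1}$ and $y=(0,\dots,0)$. Let all $\lambda_a$ equal $\lambda$, a large multiple of $2m$.

For each of the $m$ attribute sets $F$ that contain the first attribute, create $\lambda^{|F|}/(2m)$ *blocks of type $F$*. Give each block its own nonzero symbol. A block $B$ of type $F$ consists of $m$ records with value $z_B$, which equals the symbol of $B$ on $F$ and $0$ elsewhere. The domain of each attribute consists of $0$ and all the symbols. The table consists of the blocks and one copy of $y$.

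*Lower bound on $K$.* We have $\sum_{l\ne j}\alpha_l=m/2$. Fix $v\in\mathcal V$. By (8), the product $\alpha(z_B)b_v(z_B)$ is

- at most $1$ if the symbol of $B$ is the first coordinate of $v$;
- at most $1/\lambda$ for the at most $L$ other blocks whose symbol occurs in $v$;
- at most $\alpha(z_B)$ for all remaining blocks.

So every $w$ satisfies $\sum_{l\ne j}\alpha_lb_w(z_l)\le m+Lm/\lambda+m/2\le2m$. The Cauchy–Schwarz inequality gives

$$K_j-1\ge\frac{(m/2)^2}{2m}=\frac m8 .$$

Every other position $l$ has $K_l\ge m\ge1+m/8$. Hence $K\ge1+2^{L-4}$.

*Upper bound on $S$.* Regard $r$ as a further block of size one, and put $M_{BB'}=b_{z_B}(z_{B'})$. For a permutation $\pi$, let $N_{BB'}$ count the records of $B$ sent to $B'$. The permutations with count matrix $N$ have total weight proportional to

$$\prod_{B,B'}\frac{M_{BB'}^{N_{BB'}}}{N_{BB'}!}.$$

By the proof of Lemma 1, $S$ is the total weight with $N_{rr}=0$ divided by the total weight with $N_{rr}=1$.

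The off-diagonal part of $N$ is a circulation. If $N_{rr}=0$, it therefore contains a simple cycle $r\to B_0\to\dots\to B_p\to r$. Lower the entries on this cycle by one, and raise the diagonal entries of its vertices by one. The result is a count matrix $N'$ with $N'_{rr}=1$. For a fixed cycle this map is injective. Since $M_{Br}=M_{rr}=1$ and $N'_{BB}\le m$, the ratio of the weight of $N$ to that of $N'$ is at most

$$\frac{m\,\alpha(z_{B_0})}{M_{B_0B_0}}\prod_{q=1}^p\frac{m\,M_{B_{q-1}B_q}}{M_{B_qB_q}} .$$

For distinct blocks $B,B'$ of types $F,F'$, equation (8) gives $M_{BB}=\lambda^{|F|}$ and $M_{BB'}=\lambda^{-|F'\setminus F|}$. Summing over all cycles, type by type, we obtain

$$S\le\frac1{2\lambda}\sum_{p\ge0}\mathbf 1^{\mathsf T}P^p\mathbf 1,\qquad P_{FF'}=\tfrac12\lambda^{-|F'\setminus F|}.$$

As $\lambda\to\infty$, the $m\times m$ matrix $P$ tends to the matrix with entries $\frac12[F'\subseteq F]$. The limit is triangular when the types are ordered by size, and its spectral radius is $1/2$. The series thus stays bounded, so $S\to0$ and $k^*\le1+\delta$ for large $\lambda$. □
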